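\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,d}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Vol}{Vol}

\title[Polytopes with Nearly Gaussian Marginals]
{Polytopes with Few Facets and Nearly Gaussian Marginals in Every Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

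\begin{document}

\begin{abstract}
Every standardized one-dimensional marginal of the Euclidean ball in $\R^n$
has total variation distance of order $n^{-1}$ from the standard Gaussian
distribution. We ask how many facets a polytope needs in order to share this
property. For large $n$, and for every $\varepsilon$ between the error of the
ball and $1$, we prove that $n/\varepsilon$ facets are necessary and
sufficient, up to powers of $\log n$, for an error of at most $\varepsilon$ in
all directions. In particular, matching the ball takes $n^{2+o(1)}$ facets,
whereas approximating it in volume takes exponentially many.

More precisely, there are symmetric polytopes with at most $n^2(\log n)^C$
facets whose marginals have, uniformly in the direction, the same first-order
correction to the Gaussian density as the marginals of the ball. For large $n$
they are strictly closer to Gaussian than the ball in every direction, by the
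factor $1-(1+o(1))/\log n$. The construction is probabilistic and uses random
slabs whose distribution is adjusted after each cut.
\end{abstract}
\maketitle

\section{Introduction}

The parallel hyperplane sections of a convex body $K\subset\R^n$ determine one
probability density for each direction. Let $X$ be uniform on $K$. For
$\theta\in S^{n-1}$, let $\widehat p_{K,\theta}$ be the density of
$\inner X\theta$ after standardization to mean zero and variance one. With
$\varphi$ denoting the standard Gaussian density, put
\[
\Delta(K):=\sup_{\theta\in S^{n-1}}\TV(\widehat p_{K,\theta},\varphi),
\qquad
\TV(p,q):=\frac12\int_\R|p-q|.
\]
This affine invariant measures how far the least Gaussian section profile of
$K$ is from $\varphi$.

For the Euclidean ball $B^n$, Brehm and Voigt \cite{BV} proved that
$\Delta(B^n)=O(n^{-1})$. Chen and Huang \cite{CH} found the first-order term:
\begin{equation}\label{eq:CH}
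n(\widehat p_{B^n,\theta}-\varphi)\longrightarrow
\widehat Q(z):=-\frac{z^4-6z^2+3}{4}\varphi(z)
\quad\text{in }L^1(\R),
\end{equation}
so that $n\Delta(B^n)\to\frac12\|\widehat Q\|_1\approx0.350$.

For general bodies, Gaussian approximation holds in most directions. This is
Klartag's central limit theorem \cite{K07}. Improving a bound of Bobkov,
Chistyakov, and G\"otze, Klartag \cite{K26} recently showed that a typical
marginal of any isotropic convex body is within $C/n$ of the Gaussian in
Kolmogorov distance. Such results do not control $\Delta(K)$. A cube, for
example, has uniform marginals in the directions of its facet normals.

One could make $\Delta(P)$ small for a polytope $P$ by taking $P$ close to a
ball. However, Kur \cite{Kur} showed that approximating $B^n$ with a fixed
relative error in volume takes exponentially many facets; see also Gorodzha,
Hoehner, and Kur \cite{GHK}. Even in Gaussian measure, a small fixed error
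requires $e^{c\sqrt n}$ facets, by a theorem of De, Nadimpalli, and Servedio
\cite{DNS}. We have not found an earlier study of the number of facets needed
to make $\Delta(P)$ small, nor any polynomial upper bound for it.

We determine this number up to logarithmic factors, for all errors down to
that of the ball. Let $M_n(\varepsilon)$ be the least number of facets of an
$n$-dimensional polytope $P$ with $\Delta(P)\le\varepsilon$.
Theorems~\ref{thm:lower} and~\ref{thm:upper} give absolute constants $c,C,n_0$
such that
\begin{equation}\label{eq:intro-main}
\frac{c\,n}{\varepsilon\log(e/\varepsilon)}
\le M_n(\varepsilon)\le
\frac{n(\log n)^C}{\varepsilon}
\qquad\bigl(n\ge n_0,\ \ \Delta(B^n)\le\varepsilon\le1\bigr).
\end{equation}
Thus $n^{1+o(1)}$ facets suffice to make all marginals asymptotically
Gaussian, and the rate of the ball is reached at $n^{2+o(1)}$ facets.

At the latter scale we obtain asymptotics. Theorem~\ref{thm:ball} provides
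origin-symmetric polytopes $P_n$ with at most $n^2(\log n)^C$ facets such that,
uniformly in $\theta$,
\begin{gather}
n(\widehat p_{P_n,\theta}-\varphi)\longrightarrow\widehat Q
\quad\text{in }L^1(\R),\label{eq:intro-Q}\\
\TV(\widehat p_{P_n,\theta},\varphi)
=\Bigl(1-\frac{1+o(1)}{\log n}\Bigr)\Delta(B^n).\label{eq:intro-beat}
\end{gather}
Hence the expansion \eqref{eq:CH} holds in all directions for polytopes of
nearly quadratic size, and the exponent $2$ cannot be lowered. The gain in
\eqref{eq:intro-beat} has a simple source. The ball is non-Gaussian because
$|X|^2$ fluctuates too little, and the radial law that our polytopes imitate
has $\Var|X|^2\sim2n/\log n$. Rademacher and Vempala \cite{RV} showed that a
variance of at least this order is present in every isotropic polytope with
polynomially many facets.

The lower bound follows from the jump of the section profile at a facet. For
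the upper bound, we start from a rotation-invariant log-concave density and
trade it, in small portions, for random slabs, until only the indicator of a
polytope remains. The integrals of test functions evolve almost as martingales.
A slab with a Gaussian normal vector perturbs them mainly through Hermite
degree two. We cancel this component by changing the covariance of the normals
that have not yet been drawn. The variance bound for each step then improves by
a factor of $n$, which is what produces the dependence $1/\varepsilon$.

Intersections of random half-spaces were used in Gaussian geometry by Nazarov
\cite{Naz}. Evolving a log-concave measure by random multiplicative factors is
an idea from stochastic localization \cite{El,CE}. We also use second-order
concentration in the manner of \cite{AW,BCG}, and Klartag's logarithmic bounds
for the Poincar\'e and isotropic constants \cite{K23}. The dimension-free
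Poincar\'e inequality now available \cite{BKL} would change only the exponent
$C$, which we do not optimize.

Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:model}
introduces the radial measure, and Section~\ref{sec:slab} estimates the effect
of one slab. The polytope is constructed in Section~\ref{sec:construction}.
Section~\ref{sec:ball} compares its marginals with those of the ball.

\section{Endpoint values of profiles and the number of facets}
\label{sec:lower}

Throughout, $c$ and $C$ denote positive absolute constants, $Z$ is a standard
Gaussian variable, and $\Phi$ is its distribution function. A centered
log-concave density $p$ on $\R$ with variance $\sigma^2$ satisfies
\begin{equation}\label{eq:LV}
\frac1{8\sigma}\le p(0)\le\sup p\le\frac1\sigma,
\qquad
\int_{|y|>r\sigma}p\le e^{1-r}\quad(r>0);
\end{equation}
see \cite[Section~5]{LV}.

\begin{theorem}\label{thm:lower}
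Let $P$ be an $n$-dimensional polytope with $M$ facets. If
$\Delta(P)\le\varepsilon\le1$, then
\[
M\ge\frac{c\,n}{\varepsilon\log(e/\varepsilon)}.
\]
\end{theorem}

\begin{proof}
Since $M>n$, we may assume that $\varepsilon$ is below a small absolute
constant. Place the centroid at the origin, and let $d_i$ be the distance to
the hyperplane of the facet $F_i$. Then
$\sum_id_i\Vol_{n-1}(F_i)=n\Vol_n(P)$. The marginal density in the direction
normal to $F_i$ takes the value $\Vol_{n-1}(F_i)/\Vol_n(P)$ at the endpoint
$d_i$ of its support. The product of the endpoint and this value is unchanged
by rescaling. Hence some $p=\widehat p_{P,\theta}$ has a right endpoint $x_*$
with
\[
x_*p(x_*)\ge n/M.
\]

Define $t$ by $1-\Phi(t)=\varepsilon$, so that $4\le t^2\le2\log(1/\varepsilon)$.
Testing on $(x_*,\infty)$ gives $x_*\ge t$. Also,
\[
\int_{t-1/t}^tp\le\varepsilon+\frac{e\varphi(t)}t\le C\varepsilon .
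\]
Thus $p(y)\le C\varepsilon t$ for some $y\in[t-1/t,t]$, and
$p(y)\le p(0)/e$ by \eqref{eq:LV}. Concavity of $\log p$ now gives
$p(x_*)\le p(y)e^{1-x_*/y}$. Since $re^{1-r}\le1$, we conclude that
$n/M\le yp(y)\le C\varepsilon t^2$.
\end{proof}

\section{A radial model for intersections of slabs}
\label{sec:model}

\subsection{Parameters and conventions}

Put $\ell=\log n$. Let $A\ge12$ be a large absolute constant. We write
$\Ot(v)$ for a quantity of absolute value at most $\ell^Cv$. The constants
$c,C$, including the exponents hidden in $\Ot$, do not depend on $A$, and $A$
is chosen large in terms of them. The dimension $n$ is large in terms of $A$. A
quantity is \emph{negligible} if it is $O(n^{-m})$ for every fixed $m$.

Fix an accuracy $\eta$ with
\begin{equation}\label{eq:eta}
\frac1{n\ell^4}\le\eta\le\ell^{-A}.
\end{equation}
All estimates are uniform in $\eta$. Define $b$, $\lambda\in(1,2]$, $h_1$, and
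$h$ by
\[
b=\eta\ell^{-A}=\eta^\lambda,\qquad
h_1=\sqrt{2\log(1/\eta)},\qquad h=\lambda h_1+\frac2\ell .
\]
The number $h$ will be the half-width of the slabs. We have
\begin{equation}\label{eq:h}
e^{-h^2/2}=(1+o(1))\,\eta\,\ell^{-A(\lambda+1)},
\qquad h\to\infty,\qquad h^2\le3\ell .
\end{equation}

\subsection{The weight}

Set $u(t)=2t\varphi(t)/(2\Phi(t)-1)$. The law $N(0,h^2/t^2)$ conditioned on
$[-h,h]$ has variance
\begin{equation}\label{eq:st}
s=\frac{h^2(1-u(t))}{t^2}.
\end{equation}
The right side decreases to zero for $t$ above an absolute constant. On this
branch, \eqref{eq:st} defines $t=t(s)\ge h/2$ for $0<s\le2$. With $u=u(t(s))$,
put
\[
\psi(s)=\frac u2+\frac12\log(1-u)-\log\bigl(2\Phi(t(s))-1\bigr),
\qquad
\psi_0(s)=-\log\P(\sqrt s\,|Z|\le h).
\]
Let $\psi(0)=0$ and $\delta=\psi'(1)$, and define two kernels,
\begin{equation}\label{eq:kernels}
w_0(y,s)=\one_{|y|\le h}\,e^{\psi_0(s)},
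\qquad
w_1(y,s)=\one_{|y|\le h}\,e^{\psi(s)+\psi'(s)(y^2-s)} .
\end{equation}

\begin{lemma}\label{lem:psi}
The function $\psi$ is increasing and convex on $[0,2]$, with
\begin{equation}\label{eq:psi}
\frac{\psi''(s)}{\psi'(s)}=(1+o(1))\frac{h^2}{2s^2},
\qquad \psi'(2)\le\ell^{-5},
\qquad \eta\ell^{-3A}\le\delta\le\eta\ell^{1-2A}.
\end{equation}
For $|s-1|\le2/\ell$, we have $\psi_0'(s)/\psi'(s)=1+o(1)$, and
$\varphi(h/\sqrt s)$ and the derivatives of orders $0,1,2$ of $\psi$ and
$\psi_0$ are $\Ot(\delta)$. Finally,
\begin{equation}\label{eq:match}
\E w_0(\sqrt sZ,s)=\E w_1(\sqrt sZ,s)=\E\bigl[Z^2w_1(\sqrt sZ,s)\bigr]=1 .
\end{equation}
\end{lemma}

\begin{proof}
Differentiation gives
\[
\frac{d\log s}{dt}=-\frac{u'}{1-u}-\frac2t,
\qquad
\frac{d\psi}{dt}=-\frac{uu'}{2(1-u)}-\frac ut,
\qquad
\frac{tu'}u=1-t^2-u .
\]
The first two identities show that $\psi'(s)=u(t(s))/(2s)>0$. Since
$t\ge h/2\to\infty$, we have $d\log s/d\log t=-2+o(1)$ and
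$t^2=h^2/s+o(1)$. The third identity then gives the formula for
$\psi''/\psi'$. Also $\psi(0+)=0$, so $\psi$ is convex and
$\psi(s)\le s\psi'(s)$.

The same formulas show that $\delta$ is comparable to $he^{-h^2/2}$ and that
$\psi'(2)\le Che^{-h^2/4}$. The rest of \eqref{eq:psi} follows from
\eqref{eq:h}. The estimates near $s=1$ follow from $h^2\le3\ell$ and
$\psi_0'(s)=u(h/\sqrt s)/(2s)$.

The first expectation in \eqref{eq:match} is one by definition. Since
$\psi'(s)=1/(2s)-t^2/(2h^2)$, substitution shows that $w_1(\cdot,s)$ is the
density, relative to $N(0,s)$, of the conditioned law in \eqref{eq:st}. That
law has mass one and variance $s$.
\end{proof}

In particular, $n^{-2}\le\delta\le b$. We extend $\psi$ to $[2,\infty)$ by its
tangent line at $2$.

\subsection{The reference measure}

Let $\nu$ be the log-concave probability measure on $\R^n$ with density
proportional to
\[
\exp\bigl(-\kappa_0\psi(|x|^2/n)\bigr),
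\qquad \kappa_0:=\frac{n-2}{2\delta}.
\]
For a measure $\mu$ on $\R^n$, write $\mu_\theta$ for its image under
$x\mapsto\inner x\theta$, and $\mu(g)=\int g\dd\mu$.

\begin{lemma}\label{lem:nu}
Let $X\sim\nu$ and $S_\nu=|X|^2/n$. Then
\[
\E|S_\nu-1|^3\le Cn^{-3/2},\qquad
\Var S_\nu=\frac{4+o(1)}{nh^2},\qquad
\P(|\inner X\theta|>h_1)\le3\eta\quad(\theta\in S^{n-1}).
\]
\end{lemma}

\begin{proof}
The density of $S_\nu$ is proportional to $e^{-V}$, where
$V(s)=\kappa_0\psi(s)-(n/2-1)\log s$. The function $V$ is convex and
$V'(1)=0$. By \eqref{eq:psi}, $V''=(1+o(1))nh^2/4$ on $|s-1|\le\ell^{-2}$. By
convexity, the complement of this interval contributes negligibly to the mass
and to each fixed moment. Laplace's method gives the first two claims. The
spherical cap bound gives
$\P(|\inner X\theta|>h_1\mid S_\nu)\le2e^{-h_1^2/(2S_\nu)}$, which is
$(2+o(1))\eta$ on the interval above.
\end{proof}

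We call a probability measure $\mu$ on $\R^n$ \emph{admissible} if it has an
even log-concave density and $\TV(\mu_\theta,\nu_\theta)\le\eta$ for all
$\theta\in S^{n-1}$.

\begin{lemma}\label{lem:admissible}
If the law of $X$ is admissible, then for every $\theta\in S^{n-1}$,
\[
|\E\inner X\theta^2-\E S_\nu|\le C\eta\ell^2,
\qquad
\P(|\inner X\theta|>\lambda h_1)\le16b .
\]
In particular, $\|\Cov X-I\|_{\rm op}\le\ell^{-3}$.
\end{lemma}

\begin{proof}
The measure $\nu_\theta$ has variance $\E S_\nu=1+O(n^{-1/2})$. Hence
$\P(|\inner X\theta|\le2)\ge1/2$, and \eqref{eq:LV} gives
$\Var\inner X\theta\le64$. Both marginals therefore have uniformly exponential
tails, and truncating $y^2$ at $|y|=C\ell$ proves the first claim. The function
$r\mapsto\P(|\inner X\theta|>r)$ is log-concave on $[0,\infty)$. It equals one
at $0$ and is at most $4\eta$ at $h_1$. Its value at $\lambda h_1$ is thus at
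most $(4\eta)^\lambda\le16b$.
\end{proof}

The gain from $\eta$ to $b$ in this lemma will absorb the logarithmic losses
below. Admissibility can be checked with finitely many test functions. Put
$K_0=[-\ell^2,\ell^2]^n$.

\begin{lemma}\label{lem:net}
There is a family $\mathcal G$ of indicator functions on $\R^n$, with
$\log|\mathcal G|=\Ot(n)$, that has the following property. If $\mu$ has an even
log-concave probability density supported in $K_0$ and
$|\mu(g)-\nu(g)|\le\eta/4$ for all $g\in\mathcal G$, then
$\TV(\mu_\theta,\nu_\theta)\le\eta/2$ for all $\theta\in S^{n-1}$.
\end{lemma}

\begin{proof}
Divide $[-\ell^2,\ell^2]$ into equal intervals of length $r$, a small constant
multiple of $\eta$, and regard the rest of $\R$ as one more cell. There are
$\Ot(n)$ cells. Let $\mathcal G$ consist of the functions
$\one_E(\inner x{\theta'})$, where $E$ is a union of cells and $\theta'$ lies
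in an $n^{-3}$-net of the sphere of cardinality $e^{Cn\ell}$.

Suppose that $\mu_\theta$ and $\nu_\theta$ differ by at most $\eta/3$ on all
unions of cells. Then $\mu_\theta(|y|>1/5)\ge1/3$, so by \eqref{eq:LV} both
densities are bounded by $C$. Being unimodal, each is within $Cr$ of its
cellwise average in $L^1[-\ell^2,\ell^2]$. The outer cell has negligible
$\nu_\theta$-measure. Hence $\TV(\mu_\theta,\nu_\theta)\le\eta/2$.

The supposition holds for $\theta'$ in the net, with $\eta/4$. If
$|\theta-\theta'|\le n^{-3}$, then $\inner x{\theta-\theta'}=\Ot(n^{-5/2})$ on
$K_0$. Since $\mu_{\theta'}$ has bounded density, $\mu_\theta$ and
$\mu_{\theta'}$ differ by $\Ot(n^{-3/2})=o(\eta)$ on unions of cells. As
$\nu_\theta=\nu_{\theta'}$, the supposition holds for $\theta$ too.
\end{proof}

\section{The effect of one random slab}
\label{sec:slab}

We use two results of Klartag \cite{K23}. If $Y$ is log-concave in $\R^n$ with
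$I/2\le\Cov Y\le2I$, then
\begin{equation}\label{eq:klartag}
\Var f(Y)\le C\ell\,\E|\nabla f(Y)|^2
\end{equation}
for locally Lipschitz $f$, and the density of $Y$ is at most $(C\ell)^{n/2}$.
As usual, \eqref{eq:klartag} implies
$\P(|f(Y)-\E f(Y)|>r)\le Ce^{-cr/\sqrt\ell}$ for $1$-Lipschitz $f$.

Set
\[
J=[1-\ell^{-1},1+\ell^{-1}],\qquad
\Lambda=\{z\in\R^n:|z|\le(1+\ell^{-2})\sqrt n\}.
\]
Let $G$ be a standard Gaussian vector in $\R^n$, so that
$\P(G\notin\Lambda)\le e^{-n/(2\ell^4)}$. In this section, $Y$ is an even
log-concave random vector, $S=|Y|^2/n$, and $y_z=\inner zY/\sqrt n$. We assume
that
\begin{equation}\label{eq:Y}
\|\Cov Y-I\|_{\rm op}\le2\ell^{-2},
\qquad
\P(|y_z|>h-\ell^{-1})\le16b\quad(z\in\Lambda).
\end{equation}
By \eqref{eq:klartag} and concentration of $|Y|$,
\begin{equation}\label{eq:shell}
\Var S=\Ot(n^{-1}),\qquad \P(S\notin J)\text{ is negligible}.
\end{equation}

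Fix a measurable $g:\R^n\to[0,1]$ and a kernel $w\in\{w_0,w_1\}$. Define
\[
\bar g=(g(Y)-\E g(Y))\one_{S\in J},
\qquad
F(z)=\E\bigl[\bar g\,(w(y_z,S)-1)\bigr].
\]
By \eqref{eq:match}, $\E F(G)=0$. Lemma~\ref{lem:psi} gives
$w(y,s)=1+\Ot(\delta)$ for $s\in J$ and $|y|\le h$. Therefore \eqref{eq:Y}
implies
\begin{equation}\label{eq:sup}
|F(z)|\le\E\bigl[\one_{S\in J}|w(y_z,S)-1|\bigr]=\Ot(b)
\qquad(z\in\Lambda).
\end{equation}

\subsection{The variance}

\begin{proposition}\label{prop:variance}
Let $f_p$ be the squared $L^2$ norm of the component of $F(G)$ of Hermite
degree $p$. Then $f_p=0$ for $p=0$ and for odd $p$, and
\[
f_2=\Ot(\delta^2n^{-2}),\qquad\sum_{p\ge4}f_p=\Ot(\delta^2n^{-3}).
\]
If $w=w_1$, then $f_2=0$.
\end{proposition}

\begin{proof}
Let $e_p$ be the orthonormal Hermite polynomials and
$c_p(s)=\E[w(\sqrt sZ,s)e_p(Z)]$. Then $c_0=1$, the odd coefficients vanish,
and $c_2=0$ for $w=w_1$ by \eqref{eq:match}. On $J$ we have
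$\sum_pc_p^2\le C$. For $1\le p\le12$, both $c_p$ and $c_p'$ are $\Ot(\delta)$
on $J$. Indeed, $c_p(s)$ is the integral of $e_p\varphi$ over
$[-h/\sqrt s,h/\sqrt s]$ against a factor $1+\Ot(\delta)$ whose $s$-derivative
is $\Ot(\delta)$, while $\int_\R e_p\varphi=0$ and
$\varphi(h/\sqrt s)=\Ot(\delta)$.

Let $(Y',S',\bar g')$ be an independent copy of $(Y,S,\bar g)$. Mehler's formula
gives, for $p\ge1$,
\[
f_p=\E\bigl[\bar g\bar g'c_p(S)c_p(S')\rho^p\bigr],
\qquad \rho=\frac{\inner Y{Y'}}{n\sqrt{SS'}}\in[-1,1].
\]
Borell's moment comparison, applied first in $Y$ and then in $Y'$, gives
$\E|\inner Y{Y'}|^p\le Cn^{p/2}$ for $p\le14$. Hence the terms with
$6\le p\le12$ contribute $\Ot(\delta^2n^{-3})$. By Cauchy--Schwarz in $p$, the
terms with $p\ge14$ contribute at most $Cn^{-7}\le C\delta^2n^{-3}$.

For $p\in\{2,4\}$, put $U=\bar g\,c_p(S)S^{-p/2}$. Then
\[
f_p=n^{-p}\,\bigl|\E[UY^{\otimes p}]\bigr|^2,
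\]
with the Hilbert--Schmidt norm. We have $U=\Ot(\delta)$. Since $\E\bar g$ is
negligible and $c_p(s)s^{-p/2}$ is $\Ot(\delta)$-Lipschitz on $J$,
\eqref{eq:shell} gives $\E U=\Ot(\delta n^{-1/2})$. Moreover,
$|\E Y^{\otimes p}|^2=\E\inner Y{Y'}^p\le Cn^{p/2}$.

Let $T$ be a symmetric $p$-tensor with $|T|=1$. For $p=2$, \eqref{eq:klartag}
gives $\Var T(Y,Y)=\Ot(1)$. For $p=4$ we apply \eqref{eq:klartag} three times,
noting that $T(Y,Y,Y,\cdot)$ has mean zero:
\[
\Var T(Y,Y,Y,Y)\le C\ell^2\,\E|T(Y,Y,\cdot,\cdot)|^2
\le C\ell^2\bigl(|\Cov Y|^2+\ell\bigr)=\Ot(n).
\]
Consequently,
\[
\bigl|\E[U\inner T{Y^{\otimes p}}]\bigr|
\le|\E U|\,|\E Y^{\otimes p}|
+\|U\|_2\bigl(\Var\inner T{Y^{\otimes p}}\bigr)^{1/2}
\]
is $\Ot(\delta)$ for $p=2$ and $\Ot(\delta\sqrt n)$ for $p=4$. Taking the
supremum over $T$ completes the proof.
\end{proof}

\subsection{Higher moments}

We shall take a union bound over $\mathcal G$, so we also need tail estimates.
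The kernel is discontinuous, and we treat its high and low frequencies
separately.

\begin{proposition}\label{prop:moments}
Uniformly in $q\ge2$, we have $\|F(G)\one_{G\in\Lambda}\|_q=\Ot(bq/n)$.
\end{proposition}

\begin{proof}
By \eqref{eq:sup}, we may assume that $q\le n/\ell^6$. Fix a real even function
$k$ whose Fourier transform $\widehat k$ is compactly supported, takes values in
$[0,1]$, and equals one on $[-1,1]$, and which satisfies
$|k(r)|+|k'(r)|+|k''(r)|\le Ce^{-c\sqrt{|r|}}$. A cutoff $\widehat k$ of Gevrey
class two has these properties. Put $k_R(r)=Rk(Rr)$ and $\Omega=\ell^4$, and set
\[
v(\cdot,s)=w(\cdot,s)*k_\Omega,\qquad
F_1(z)=\E\bigl[\bar g\,(v(y_z,S)-1)\bigr],\qquad F_2=F-F_1 .
\]

\emph{High frequencies.} Let $\widehat w(\omega,s)$ be the Fourier transform of
$w$ in $y$. It is bounded by $Ch$ for $s\in J$. Put
$m_\omega(z)=\E[\bar g\,\widehat w(\omega,S)e^{i\omega y_z}]$. As $R\to\infty$,
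$w*k_R\to w$ boundedly at all $y\ne\pm h$, and $\P(|y_z|=h)=0$. Fourier
inversion for $w*(k_R-k_\Omega)$ therefore yields
\begin{equation}\label{eq:F2}
|F_2(z)|\le\int_{|\omega|>\Omega}|m_\omega(z)|\dd\omega .
\end{equation}
Let $j=\lceil n/\ell^2\rceil$, let $Y_1,\dots,Y_{2j}$ be independent copies of
$Y$, and put $\overline Y=(2j)^{-1/2}\sum_i(-1)^iY_i$. This vector is
log-concave with the same covariance as $Y$, so its density is at most
$(C\ell)^{n/2}$. Expanding the power and integrating first over $G$, we obtain,
for $|\omega|>\Omega$,
\[
\E|m_\omega(G)|^{2j}
\le(Ch)^{2j}\,\E e^{-\omega^2j|\overline Y|^2/n}
\le(Ch)^{2j}\Bigl(\frac{C\ell^3}{\omega^2}\Bigr)^{n/2}
\le(Ch)^{2j}|\omega|^{-n/2}.
\]
Thus $\|m_\omega(G)\|_{2j}\le Ch|\omega|^{-\ell^2/8}$. By \eqref{eq:F2} and
Minkowski's inequality, $\|F_2(G)\|_q$ is negligible.

\emph{Low frequencies.} For $s\in J$, the function
$\partial_y^2v=(w-1)*k_\Omega''$ is $\Ot(1)$ everywhere. It is $\Ot(\delta)$ for
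$|y|\le h-\ell^{-1}$, because $\int_{|r|>\ell^3}|k''|$ is negligible. For a unit
vector $\theta$ it follows that
\[
n|\partial_\theta^2F_1(z)|
\le\Ot(1)\,\E\bigl[(\delta+\one_{|y_z|>h-1/\ell})\inner Y\theta^2\bigr].
\]
The right side is always $\Ot(1)$. For $z\in\Lambda$ it is $\Ot(b)$ by
\eqref{eq:Y}, since the event $|\inner Y\theta|>\ell^2$ contributes negligibly.
As $\P(G\notin\Lambda)^{1/q}\le e^{-\ell^2/2}$, we get
\begin{equation}\label{eq:hessian}
\bigl\|\,\|\nabla^2F_1(G)\|_{\rm op}\bigr\|_q=\Ot(b/n).
\end{equation}

Let $\tilde f_p$ be the squared norms of the Hermite components of $F_1(G)$.
Since $\|F_2(G)\|_2$ is negligible and $\delta\le b$,
Proposition~\ref{prop:variance} gives $\sum_{p\le3}\tilde f_p=\Ot(b^2n^{-2})$
and $\sum_{p\ge4}\tilde f_p=\Ot(b^2n^{-3})$. By \eqref{eq:hessian} with $q=2$,
\[
\sum_pp(p-1)\tilde f_p=\E|\nabla^2F_1(G)|^2=\Ot(b^2/n).
\]
Cauchy--Schwarz on the terms with $p\ge4$ now shows that
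\begin{equation}\label{eq:gradient}
\E|\nabla F_1(G)|^2=\sum_pp\tilde f_p=\Ot(b^2/n^2).
\end{equation}
Finally, apply the Gaussian inequality
$\|f(G)-\E f(G)\|_q\le C\sqrt q\,\|\nabla f(G)\|_q$ of Maurey and Pisier
\cite{Pi}, first to $F_1$ and then to $|\nabla F_1|$. Together with
\eqref{eq:hessian} and \eqref{eq:gradient}, it gives
$\|F_1(G)-\E F_1(G)\|_q=\Ot(bq/n)$. The mean $\E F_1(G)=-\E F_2(G)$ is
negligible.
\end{proof}

\section{Construction of the polytope}
\label{sec:construction}

\begin{theorem}\label{thm:construction}
There are absolute constants $A$ and $n_0$ with the following property. For
$n\ge n_0$ and $\eta$ as in \eqref{eq:eta}, there is an origin-symmetric
polytope $P\subset\R^n$ with at most $4n\ell^{3A}/\eta$ facets whose uniform
probability measure is admissible.
\end{theorem}

\subsection{The cutting process}

A \emph{state} $(K,\Sigma,\kappa)$ consists of an origin-symmetric
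$n$-dimensional polytope $K\subset K_0$, a positive definite matrix $\Sigma$,
and a number $\kappa\ge0$. Its measure $\mu$ is the even log-concave probability
measure with density proportional to
\[
\one_K(x)\,e^{-\kappa\psi(s(x))},\qquad s(x)=\inner{\Sigma x}x/n .
\]
The state is \emph{regular} if $\mu$ is admissible and
$\|\Sigma-I\|_{\rm op}\le\ell^{-2}$. The initial state is $(K_0,I,\kappa_0)$. It
is regular, because $\nu(\R^n\setminus K_0)$ is negligible by \eqref{eq:LV}.

For a regular state, let $X\sim\mu$ and $Y=\Sigma^{1/2}X$, so that $S=s(X)$.
Since $(1+\ell^{-2})^2\lambda h_1\le h-\ell^{-1}$, Lemma~\ref{lem:admissible}
shows that $Y$ satisfies \eqref{eq:Y}. The results of Section~\ref{sec:slab}
therefore apply. Also $s\le2\ell^4$ on $K_0$ and $0\le\psi'\le\ell^{-5}$, so
\begin{equation}\label{eq:bounded}
0\le\psi(s(x))+h^2\psi'(s(x))\le1\qquad(x\in K_0).
\end{equation}

Put $\kappa_*=n\ell^5<\kappa_0$. The process stops if the state is not regular
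or if $\kappa<2$. Otherwise we draw a new standard Gaussian vector $G$. If
$G\notin\Lambda$, the process stops without changing the state. If
$G\in\Lambda$, we set
\[
y(x)=\inner G{\Sigma^{1/2}x}/\sqrt n,\qquad K^+=K\cap\{|y|\le h\},
\]
and update $\Sigma$ and $\kappa$ by one of two rules.
\begin{enumerate}[label=(\Roman*)]
\item If $\kappa>\kappa_*$, then $\kappa^+=\kappa-1$ and
\[
\Sigma^+=\Sigma-\frac{\Sigma^{1/2}(GG^{\mathsf T}-I)\Sigma^{1/2}}{\kappa-1}.
\]
This matrix is positive definite because $|G|^2<\kappa$.
\item If $2\le\kappa\le\kappa_*$, then $\Sigma^+=\Sigma$ and
$\kappa^+=\kappa-\tau$, where $\bar s=\E S$ and
$\tau=\psi_0'(\bar s)/\psi'(\bar s)\in[1/2,2]$.
\end{enumerate}
There are at most $2\kappa_0\le n/\delta\le n^3$ steps, and $\Ot(n)$ of them are
of type (II).

\subsection{One step}

\begin{lemma}\label{lem:step}
Fix a regular state with $\kappa\ge2$ and a measurable $g:\R^n\to[0,1]$. Put
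$\sigma=\delta n^{-3/2}$ in case {\rm(I)} and $\sigma=\delta/n$ in case
{\rm(II)}. Then
\[
\mu^+(g)-\mu(g)=\xi+\zeta ,
\]
where $\zeta=\Ot(\delta/\kappa)$ in case {\rm(I)}, $\zeta=\Ot(\delta/n)$ in case
{\rm(II)}, and, with respect to $G$,
\[
\E\xi=\Ot(b\sigma),\qquad\|\xi\|_2=\Ot(\sigma),\qquad
\|\xi\|_q=\Ot(bq/n)\quad(q\ge2).
\]
\end{lemma}

\begin{proof}
For $G\notin\Lambda$ take $\xi=\zeta=0$. For $G\in\Lambda$, we write
$d\mu^+=W\dd\mu/\mu(W)$ and compare $W$ with one of the kernels
\eqref{eq:kernels}.

In case (I), $s^+=s+(s-y^2)/(\kappa-1)$. We take
\[
W=\one_{|y|\le h}\,e^{\kappa\psi(s)-(\kappa-1)\psi(s^+)}
=\one_{|y|\le h}\,e^{\psi(s)+\psi'(s)(y^2-s)-R},
\]
where $R=(\kappa-1)[\psi(s^+)-\psi(s)-\psi'(s)(s^+-s)]\ge0$. For $s\in J$ and
$|y|\le h$, Lemma~\ref{lem:psi} gives $R=\Ot(\delta/\kappa)$. Thus
$W=w_1(y,s)+\Ot(\delta/\kappa)$ when $s\in J$.

In case (II), put $D=\tau\psi-\psi_0$, so that $D'(\bar s)=0$. We take
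$W=\one_{|y|\le h}\,e^{\tau\psi(s)-D(\bar s)}$. For $s\in J$,
\[
W=w_0(y,s)e^{D(s)-D(\bar s)}=w_0(y,s)+\Ot(\delta)(s-\bar s)^2 .
\]
By \eqref{eq:shell}, the last term has norm $\Ot(\delta/n)$ in $L^1(\mu)$.

In both cases $0\le W\le C$ on $K$ by \eqref{eq:bounded}, so the region
$s\notin J$ contributes negligibly. By \eqref{eq:sup},
$\mu(W)=1+\Ot(b)\ge1/2$. Let $F$ be the function of Section~\ref{sec:slab} for
$g\circ\Sigma^{-1/2}$, with kernel $w_1$ in case (I) and $w_0$ in case (II).
Then
\[
\mu^+(g)-\mu(g)=\frac{\mu\bigl((g-\mu(g))(W-1)\bigr)}{\mu(W)}
=\frac{F(G)}{\mu(W)}+\zeta
\]
with $\zeta$ as claimed. Put $\xi=F(G)/\mu(W)$ for $G\in\Lambda$. Since
$|\xi|\le2|F(G)|\one_{G\in\Lambda}$, the norm bounds follow from
Propositions~\ref{prop:variance} and~\ref{prop:moments}. Finally, $\E F(G)=0$,
$F$ is bounded, and $\P(G\notin\Lambda)$ is negligible. Hence
$|\E\xi|\le\Ot(b)\|F(G)\|_2$ up to a negligible term.
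\end{proof}

\subsection{Proof of Theorem~\ref{thm:construction}}

Index the states by $t$, and set all increments after the process has stopped
equal to zero. We show that three events each have probability $1-o(1)$.

\emph{The normals.} At most $n^3$ vectors are drawn. With probability $1-o(1)$
they all lie in $\Lambda$.

\emph{The matrices.} Fix a unit vector $\theta$. Conditionally on the past, the
increment of $\inner{\Sigma_t\theta}\theta$ prescribed by rule (I) has the law
of $-a_t(Z^2-1)$, where $0\le a_t\le2/(\kappa_t-1)$. Here $\max a_t$ and
$\sum a_t^2$ are both at most $C/\kappa_*$. By the martingale Bernstein
inequality, the probability that a partial sum of these increments exceeds
$\ell^{-2}/2$ in absolute value is at most
$2e^{-c\kappa_*\ell^{-4}}=2e^{-cn\ell}$. Take a union bound over a $1/4$-net of
the sphere with at most $9^n$ points. Together with the first event, this shows
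that with probability $1-o(1)$,
\begin{equation}\label{eq:Sigma}
\|\Sigma_t-I\|_{\rm op}\le\ell^{-2}\quad\text{for all }t .
\end{equation}

\emph{The test functions.} Fix $g\in\mathcal G$, and let $\xi_t,\zeta_t,\sigma_t$
be given by Lemma~\ref{lem:step}. The sum of $1/\kappa_t$ over the steps of
type (I) is at most $C\ell$, so $\sum_t|\zeta_t|=\Ot(\delta)$.

Choose $C_1$ so that $\|\xi_t\|_q\le\ell^{C_1}bq/n$ conditionally on the past,
and put $\gamma=n/(b\ell^{C_1+2})$. Then $\|\gamma\xi_t\|_q\le q/\ell^2$. Hence
$\E_te^{4|\gamma\xi_t|}\le C$, where $\E_t$ is conditional expectation, and the
event $|\gamma\xi_t|>1$ has conditional probability at most $e^{-\ell^2/e}$.
The inequality $e^x\le1+x+x^2e^{|x|}$ gives
\[
\E_te^{\pm\gamma\xi_t}\le e^{r_t},
\qquad
r_t:=\ell^{C}\Bigl(n\sigma_t+\frac{n^2\sigma_t^2}{b^2}\Bigr)+n^{-3}.
\]
Summing over the two types of steps, we find that on every trajectory
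\[
\sum_tr_t
=\Ot\Bigl(\sqrt n+\frac\delta{b^2}\Bigr)
+\Ot\Bigl(n\delta+\frac{n\delta^2}{b^2}\Bigr)=\Ot(n),
\]
because $\delta/b^2\le\ell/\eta\le n\ell^5$ by \eqref{eq:psi} and
\eqref{eq:eta}. Choose $C_2$ so that both $\sum r_t$ and $\log|\mathcal G|$ are
at most $n\ell^{C_2}$. The maximal inequality for the supermartingales
$\exp\sum_{i<t}(\pm\gamma\xi_i-r_i)$ gives
\[
\P\Bigl(\max_t\Bigl|\sum_{i<t}\xi_i\Bigr|>3n\ell^{C_2}/\gamma\Bigr)
\le2e^{-2n\ell^{C_2}} .
\]
Now $3n\ell^{C_2}/\gamma=\Ot(b)$, and $\TV(\mu_0,\nu)$ is negligible. With
probability $1-o(1)$, we therefore have
\begin{equation}\label{eq:tests}
|\mu_t(g)-\nu(g)|\le\ell^{C_3}b=\ell^{C_3-A}\eta\le\eta/4
\quad\text{for all $t$ and all }g\in\mathcal G .
\end{equation}
The last inequality holds once $A\ge C_3+1$; recall that $C_3$ does not depend
on $A$.

Fix an outcome in all three events, and let $(K,\Sigma,\kappa)$ be the final
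state, with measure $\mu$. By \eqref{eq:Sigma}, \eqref{eq:tests}, and
Lemma~\ref{lem:net}, this state is regular, and in fact
$\TV(\mu_\theta,\nu_\theta)\le\eta/2$ for all $\theta$. The process must
therefore have stopped because $\kappa<2$.

Take $P=K$. The uniform measure on $P$ has density proportional to
$e^{\kappa\psi(s)}$ with respect to $\mu$. This function is $1+\Ot(\delta)$ for
$s\in J$ and is bounded by \eqref{eq:bounded}. By \eqref{eq:shell}, the two
measures are within $\Ot(\delta)\le\eta/2$ in total variation. The uniform
measure on $P$ is thus admissible. The number of facets is at most
$2n+2n/\delta\le4n\ell^{3A}/\eta$. \qed

\section{Comparison with Euclidean-ball profiles}
\label{sec:ball}

\subsection{Marginals of radial laws}

To prove \eqref{eq:intro-beat}, we must compare $\nu$ with the ball to an
accuracy of $o(1/(n\ell))$. We do this by writing both marginals, and the
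Gaussian, as mixtures of spherical marginals. This device is standard in the
study of typical marginals; see \cite{BCGbook}.

\begin{lemma}\label{lem:radial}
There are functions $Q_n\to\widehat Q$ in $L^1(\R)$ with the following property.
Let $X$ have a rotation-invariant density on $\R^n$, $n\ge20$, and suppose that
$S=|X|^2/n$ has mean one. Then the density $q$ of $X_1$ satisfies
\[
\Bigl\|q-\varphi-\frac1n\Bigl(1-\frac n2\Var S\Bigr)Q_n\Bigr\|_1
\le C\bigl(n^{-3/2}+\E|S-1|^3\bigr).
\]
\end{lemma}

\begin{proof}
A coordinate of a uniform point on the sphere of radius $\sqrt{ns}$ has density
\[
\chi_s(y)=s^{-1/2}\chi(y/\sqrt s),\qquad
\chi(y)=a_n(1-y^2/n)_+^{(n-3)/2},\qquad a_n\to(2\pi)^{-1/2}.
\]
The derivatives of $\chi$ of orders at most three are bounded by
$C(1+|y|)^3e^{-y^2/4}$ and converge pointwise to those of $\varphi$. Hence
$s\mapsto\chi_s$ has three uniformly bounded derivatives in $L^1$ on $[1/2,2]$.
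By dominated convergence and the heat equation,
\[
Q_n:=-\partial_s^2\chi_s\big|_{s=1}\longrightarrow-\tfrac14\varphi^{(4)}=\widehat Q
\quad\text{in }L^1(\R).
\]
The remainder of the second-order Taylor expansion of $\chi_s$ at $s=1$ has
$L^1$ norm at most $C|s-1|^3$. This holds for all $s>0$, because
$\|\chi_s\|_1=1$. Therefore
\[
\bigl\|q-\chi_1+\tfrac12(\Var S)Q_n\bigr\|_1\le C\,\E|S-1|^3 .
\]
Subtract the same estimate for a standard Gaussian vector, for which
$q=\varphi$, $\Var S=2/n$, and $\E|S-1|^3\le Cn^{-3/2}$.
\end{proof}

For the isotropic ball, $\Var S=O(n^{-2})$ and $\E|S-1|^3=O(n^{-3})$. The lemma
thus recovers \eqref{eq:CH} and gives
\begin{equation}\label{eq:ball}
\Delta(B^n)=\frac{\|Q_n\|_1}{2n}+O(n^{-3/2}).
\end{equation}

\subsection{First-order asymptotics and the number of facets}

\begin{proposition}\label{prop:expansion}
The polytope $P$ of Theorem~\ref{thm:construction} satisfies, uniformly in
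$\theta\in S^{n-1}$,
\[
\Bigl\|\widehat p_{P,\theta}-\varphi
-\frac1n\Bigl(1-\frac{2+o(1)}{h^2}\Bigr)Q_n\Bigr\|_1\le C\eta\ell^2 .
\]
Consequently,
\begin{equation}\label{eq:TVP}
\TV(\widehat p_{P,\theta},\varphi)
=\Bigl(1-\frac{2+o(1)}{h^2}\Bigr)\Delta(B^n)+O(\eta\ell^2).
\end{equation}
\end{proposition}

\begin{proof}
Let $q$ be the standardized density of $\nu_\theta$. By Lemmas~\ref{lem:nu}
and~\ref{lem:radial}, $q$ has the stated expansion with error $O(n^{-3/2})$,
which is $o(\eta)$. Since $q$ is even and unimodal,
$\min\{q(y),rq(ry)\}\ge q(ry)$ for $r\ge1$. Dilation by $r$ therefore changes
$q$ by at most $1-1/r$ in total variation. By Lemma~\ref{lem:admissible}, the
standard deviations of the marginals of $P$ and $\nu$ have ratio
$1+O(\eta\ell^2)$. Together with admissibility, this gives
$\TV(\widehat p_{P,\theta},q)\le C\eta\ell^2$ and proves the expansion. Formula
\eqref{eq:TVP} follows from \eqref{eq:ball}.
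\end{proof}

\begin{theorem}\label{thm:upper}
There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$ and
$\Delta(B^n)\le\varepsilon\le1$, some origin-symmetric polytope $P\subset\R^n$
with at most $n(\log n)^C/\varepsilon$ facets satisfies
$\Delta(P)\le\varepsilon$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:construction} with
$\eta=\max\{n^{-1}\ell^{-4},\varepsilon\ell^{-A}\}$. The polytope has at most
$4n\ell^{4A}/\varepsilon$ facets. Since $\varepsilon\ge\Delta(B^n)\ge c/n$, we
have $\eta\le C\varepsilon\ell^{-4}$. By \eqref{eq:h} and \eqref{eq:TVP},
\[
\Delta(P)\le\Bigl(1-\frac1{2\ell}\Bigr)\varepsilon+\frac{C\varepsilon}{\ell^2}
\le\varepsilon .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:ball}
For $n\ge n_0$ there are origin-symmetric polytopes $P_n\subset\R^n$ with at
most $n^2(\log n)^C$ facets such that, as $n\to\infty$,
\[
\sup_{\theta\in S^{n-1}}
\bigl\|n(\widehat p_{P_n,\theta}-\varphi)-\widehat Q\bigr\|_1\longrightarrow0
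\]
and, uniformly in $\theta$,
\[
\TV(\widehat p_{P_n,\theta},\varphi)
=\Bigl(1-\frac{1+o(1)}{\log n}\Bigr)\Delta(B^n).
\]
Conversely, any sequence of $n$-dimensional polytopes with $\Delta=O(n^{-1})$
has $\Omega(n^2/\log n)$ facets.
\end{theorem}

\begin{proof}
Take $\eta=n^{-1}\ell^{-4}$ in Theorem~\ref{thm:construction}. Then
$h^2=(2+o(1))\ell$ by \eqref{eq:h}, and $\eta\ell^2=o(1/(n\ell))$. Both
asymptotic formulas follow from Proposition~\ref{prop:expansion}. The converse
follows from Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
The argument does not determine the power of the logarithm in
\eqref{eq:intro-main}. It also leaves open whether any convex bodies, with or
without a bound on the number of facets, can satisfy $\Delta=o(n^{-1})$.
\end{remark}

\end{document}
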